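# Tight Overhead Bounds for Adaptive Frequency Hopping with Adversarially Repeated Packets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Uncoordinated frequency hopping (UFH) allows communication under jamming without a shared secret, and a receiver that runs a bandit algorithm hears almost as many packets as the best static set of channels. Decoding, however, needs distinct packets, and the existing delay guarantees for such receivers assume that every packet on the air is an independent uniform draw. This paper determines what can be guaranteed when packets may be repeated arbitrarily. Suppose that the receiver listens to $k$ of $n$ channels and that any $l$ distinct packets reconstruct the message. The *overhead* is the least $\sigma$ such that, as $l\to\infty$, a receiver can decode with high probability by the time some static set has carried $\sigma l$ distinct packets. For $2\le k<n$ and oblivious jammers, we prove that it is $2-\Theta(1/\log(2n/k))$. For $k=1$ it is $2-\Theta(1/n)$. Against adaptive jammers it is exactly $2-k/n$ for all $k<n$. We also consider long erasure-coded messages from a randomly hopping single-antenna sender. When $n/k$ is large, a jammer that only replays packets makes every receiver slower than the static optimum by a factor $\Omega(n/k)$, with constant probability.**

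## I. INTRODUCTION

Anyone within radio range can interfere with a wireless link. Spread spectrum limits the damage, but it requires a hopping sequence or spreading code that the two nodes have agreed on in secret. UFH [2], [3] drops this requirement. The sender splits the message into packets and transmits them repeatedly, and the receiver obtains a packet whenever the two meet on an unjammed channel.

Wang, Xu, Ren and Li [1] proposed that the receiver learn where to listen. With $k$ antennas and $n$ channels, their algorithm hears, with high probability, at most $6k\sqrt{Tn\ln n}$ fewer packets in $T$ timeslots than the best static set of $k$ channels. From this they argue that a long message is delivered almost as quickly as under the static optimum, with or without erasure coding.

The regret bound holds for every sender and jammer, but it counts a repeated packet as a success. The step from regret to delay assumes that each received packet is an independent uniform draw from the codeword. This assumption fails when the sender cycles through its packets, because the jammer then knows which packet it is blocking. It also fails under replay, an attack that [1] includes in its model and leaves to packet verification. A replayed packet is genuine and passes verification.

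We ask how far the guarantees of [1] can be extended without the assumption. The measure is the *overhead*: the factor by which the static optimum must exceed the decoding threshold $l$ before the receiver can be sure to decode, as $l\to\infty$. Our contributions are the following.

- For oblivious jammers, the overhead is at least $2-32/\log_2(2n/k)$, even if the receiver is shown all channels after every timeslot. The construction uses only a cyclic sender and plain jamming.
- For $2\le k<n$, we match this bound up to the constant in its second term. The algorithm sees only the channels it listens to, and it requires $l\ge n^{C_0}$ for an absolute constant $C_0$. The second antenna is necessary: for $k=1$ the overhead lies between $2-2/(n+1)$ and $2-1/n$.
- For adaptive jammers and all $1\le k<n$, the overhead is exactly $2-k/n$.
- For long erasure-coded messages and large $n/k$, no receiver approximates the static delivery time within a factor $o(n/k)$. This holds for the random sender of [1] with one antenna, against a jammer that only replays.

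Section II gives the model, and Section III reviews related work. Section IV presents the two algorithms. Section V proves the lower bounds, analyzes the second algorithm and treats delivery time. Section VI concludes.

## II. NETWORK MODELS AND PROBLEM FORMULATION

### A. System Model

There are $n$ orthogonal channels, time is slotted, and the sender gets no feedback. The message is encoded into packets, any $l$ distinct ones of which reconstruct it.

In timeslot $t$, channel $i$ *carries* a value $x_t(i)$. This is either a valid packet or $\bot$, which stands for silence, jamming or failed verification. The receiver chooses a set $I_t$ of at most $k$ channels, where $1\le k<n$, and then sees $x_t(i)$ for $i\in I_t$. Let $H_t$ be the set of packets it has heard by the end of timeslot $t$.

### B. Attack Model

The jammer may block channels and replay packets. As in the regret analysis of [1], we regard the sender and the jammer as one environment, which may produce any table $(x_t(i))$.

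**Oblivious jammer:** It may observe the sender, but it does not observe the receiver. The table is independent of the receiver's random choices.

**Adaptive jammer:** The row $x_t$ may also depend on $I_1,\dots,I_{t-1}$.

### C. Collecting Distinct Packets: the Problem Formulation

Let $U_t(S)$ be the set of packets carried by the channels in $S$ up to timeslot $t$. The static optimum is
$$D_t=\max_{|S|=k}|U_t(S)|.$$
A number $\sigma>0$ is *achievable* if there are receivers, one for each $l$, such that
$$\sup\ \Pr\big[\exists t:\ D_t\ge\sigma l\text{ and }|H_t|<l\big]\to0\qquad(l\to\infty).$$
The supremum is over all packet alphabets and all environments of the given type. The *overheads* $\sigma_{\rm ob}(n,k)$ and $\sigma_{\rm ad}(n,k)$ are the infima of the achievable values for oblivious and adaptive jammers. Clearly $\sigma_{\rm ob}\le\sigma_{\rm ad}$.

If no packet occurs twice in the table, then $D_t-|H_t|$ is the regret studied in [1].

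**TABLE I. Main notation.**

| Symbol | Definition |
|---|---|
| $n$ | number of channels |
| $k$ | number of receiving antennas ($k_r$ in [1]) |
| $l$ | number of distinct packets needed to decode |
| $x_t(i)$ | content of channel $i$ in timeslot $t$ |
| $H_t$ | packets held by the receiver |
| $U_t(S)$ | packets carried by the channel set $S$ |
| $D_t$ | largest size of $U_t(S)$ over sets of $k$ channels |

## III. RELATED WORK

**Anti-jamming communication without pre-shared secret.** UFH was introduced in [2] and combined with erasure codes in [3]. Learning receivers were proposed in [1] and developed further in [4], among others. Their analysis rests on adversarial bandits [5], [6], in which gains add up over time. There the loss against the best static choice is sublinear. The recent separation of adaptive from oblivious adversaries in [7] concerns a logarithmic factor in that sublinear term. When only distinct packets count, both the loss and the separation are linear in $l$.

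**Online coverage and discovery.** The factor 2 comes from the classical analysis of the greedy algorithm for submodular functions [8]. For welfare maximization with $n$ bidders, Dobzinski and Schapira [9] improved it to $2-1/n$ by randomization. Our adaptive bound with $k=1$ has the same value and a similar cause: the algorithm sometimes makes the same choice as the optimum.

The closest lower bounds are the $1-1/e$ barrier for online matching [10] and the $1/2$ barrier of Kapralov, Post and Vondrák for online coverage welfare [11]. The latter applies to polynomial-time algorithms and assumes $\mathrm{NP}\ne\mathrm{RP}$. We borrow from both the idea of discarding options at random in stages.

In these problems the algorithm sees each item before acting and competes with all allocations. Our receiver acts before seeing anything and competes with static sets. The jammer can therefore halve the candidates only about $\log_2(n/k)$ times, and the question is how much this limitation is worth to the receiver.

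Bubeck, Ernst and Garivier [12] study the discovery of distinct items from arms with fixed distributions. Their analysis assumes that no two arms share an item of interest. Like them, we use the Good–Turing idea [13] of counting items seen exactly once. Our algorithms also use Exp3 [5], online gradient ascent [14] and weight halving [15]. Lemma 6 is a description-length argument of the kind used in adaptive data analysis [16]. We know of no earlier tight bounds for the adversarial problem considered here.

## IV. THE PROPOSED APPROACH

### A. Solution Overview

For every set $S$,
$$|U_t(S)|=|U_t(S)\cap H_t|+|U_t(S)\setminus H_t|.\tag{1}$$
The first term is at most $|H_t|$. A no-regret receiver that is rewarded only for new packets keeps the second term below roughly $|H_t|$, which gives overhead 2. To do better, the receiver must either collect packets that $S$ never carries, or collect packets that $S$ is carrying or has already carried.

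Against an adaptive jammer, we spread the antennas enough to hear a fraction $k/n$ of the new packets on $S$ as they appear.

Against an oblivious jammer, $U_t(S)$ is a fixed set of size $O(l)$. Divide the run into $m$ windows with $l/m$ new packets each. If most of these packets lie in $U_t(S)$, a birthday argument produces about $l/m^2$ repetitions per window. Reweighting the channels over $m=\Theta(\log(2n/k))$ windows makes the unknown set $S$ share in these repetitions. The total saving is of order $l/m$.

### B. An Algorithm for Adaptive Jammers

Algorithm 1 draws channel sets with product weights, as in [1]. It first flattens the weights, and it rewards a channel only for a new packet that no other antenna hears.

> **Algorithm 1**
>
> **Input:** $n,k,l$ and $\delta\in(0,1)$. Set $\gamma=(n\ln(n/\delta)/l)^{1/3}$ and $\eta=\gamma/n$.
>
> **Initialization:** $G_i=0$ for all $i$.
>
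> **In each timeslot:**
> 1. Set $w_i=(1-\gamma)\dfrac{e^{\eta G_i}}{\sum_je^{\eta G_j}}+\dfrac\gamma n$ and $v_i=\dfrac{w_i}{w_i+1-1/n}$.
> 2. Listen to a set $I$ of $k$ channels, drawn with probability proportional to $\prod_{i\in I}v_i$.
> 3. Set $o_i=1$ if $i\in I$ carries a new packet that no other channel of $I$ carries. Otherwise set $o_i=0$. Add $o_i/w_i$ to $G_i$.

**Theorem 1:** Let $1\le k<n$ and $l\ge64n\ln(n/\delta)$. Against any adaptive jammer, with probability at least $1-\delta$, Algorithm 1 satisfies
$$D_t<(2-k/n+10\gamma)\,l$$
at every time $t$ with $|H_t|<l$. Hence $\sigma_{\rm ad}(n,k)\le2-k/n$.

*Proof:* The assumption on $l$ gives $\gamma\le1/4$. In timeslot $t$, let $r_i$ indicate that channel $i$ carries a packet outside $H_t$. Let $R_i$ be the running sum of $r_i$. By (1),
$$|U_t(S)|\le|H_t|+\sum_{i\in S}R_i.\tag{2}$$

Put $\theta=(n-k)/(kn)$. We first show that, given the past and $x_t$,
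$$\Pr[r_i=1]\le\theta\,\Pr[o_i=1]/w_i.\tag{3}$$
We may assume that $x_t(i)$ is a new packet. Let $n'\le n-1$ be the number of channels that do not carry it. Let $e_j$ be the $j$-th elementary symmetric polynomial of the weights $v$ of those channels.

If $n'<k$, then $r_i=0$. Otherwise $\Pr[r_i=1]/\Pr[o_i=1]=e_k/(v_ie_{k-1})$. Newton's inequalities [17] state that the sequence $e_j/\binom{n'}j$ is log-concave, so
$$\frac{e_k}{e_{k-1}}\le\frac{n'-k+1}{kn'}\,e_1\le\frac{n-k}{k(n-1)}\,e_1.$$
The map $w_i\mapsto v_i$ is concave and fixes $1/n$. Thus $\sum_jv_j\le1$, and $e_1/v_i\le(1-v_i)/v_i=(1-1/n)/w_i$. This proves (3).

Next let $\xi=k\gamma^2/n$. Since $\xi\le\gamma/2$ and $\xi\theta/w_i\le\gamma$,
$$e^{\xi(1-\gamma)}-1\le\xi(1-\gamma/2),\qquad 1-e^{-\xi\theta/w_i}\ge\xi(1-\gamma/2)\,\theta/w_i.$$
The events $r_i=1$ and $o_i=1$ are disjoint. By (3), $\exp(\xi(1-\gamma)R_i-\xi\theta G_i)$ is therefore a supermartingale. Ville's inequality and a union bound give, with probability at least $1-\delta$, for all channels and times,
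$$(1-\gamma)R_i\le\theta G_i+\ln(n/\delta)/\xi=\theta G_i+\gamma l/k.\tag{4}$$

Finally, $\eta o_i/w_i\le1$, and $e^u\le1+u+u^2$ for $u\le1$. In one timeslot, $\ln\sum_ie^{\eta G_i}$ thus grows by at most
$$\frac1{1-\gamma}\Big(\eta\sum_io_i+\eta^2\sum_i\frac{o_i}{w_i}\Big).$$
The $o_i$ add up to at most $|H_t|$ over all channels and timeslots. For $G=\max_iG_i$ and $|H_t|<l$, we obtain
$$(1-2\gamma)G\le|H_t|+(n\ln n)/\gamma\le(1+\gamma^2)l.$$
Summing (4) over a set $S$ of $k$ channels gives
$$\sum_{i\in S}R_i\le\frac{(1-k/n)(1+\gamma^2)l}{(1-\gamma)(1-2\gamma)}+\frac{\gamma l}{1-\gamma}\le(1-k/n+10\gamma)l.$$
Now apply (2). Taking $\delta=1/l$ gives the bound on the overhead. ∎

### C. An Algorithm for Oblivious Jammers

We regard a timeslot as $k$ consecutive *steps*, one for each antenna. For a step $s$ of timeslot $t$, write $x_s=x_t$. The antennas choose channels independently, and a packet received by two antennas counts as heard twice. A few steps are *probes*, which listen to a uniformly random channel.

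For an interval $J$ of timeslots, the receiver computes three statistics:

- $N(J)$ is the number of packets first heard in $J$.
- $F_i(J)$ is $n/\gamma$ times the number of packets whose first hearing is a probe of channel $i$ in $J$.
- $M_i(J)$ is $n/\gamma$ times the number of those packets that have still been heard only once at the end of $J$.

Thus $M_i(J)\le F_i(J)$. Informally, $F_i$ estimates how often channel $i$ offered a new packet, and $M_i$ estimates how many of these offers remain uncollected.

Timeslots are grouped into *epochs*, and epochs into *windows*. The *state* consists of two distributions $q,w$ on the channels and a set $A$ of *alive* channels. It is constant within an epoch. For an interval $J$ made of epochs, put
$$Q(J)=\sum_{E\subseteq J}\langle q_E,F(E)\rangle,$$
where $q_E$ is the value of $q$ in epoch $E$ and $F=(F_1,\dots,F_n)$.

> **Algorithm 2**
>
> **Input:** $n,k,l$. Set $m=20\lceil\log_2(2n/k)\rceil$, $\lambda=1/400$, $h=\lambda l/(200m^2)$ and $\gamma=hm/(200l)$.
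>
> **Initialization:** $q$ and $w$ are uniform, and all channels are alive.
>
> **In each timeslot:**
> 1. Each step is, independently, a probe of channel $i$ with probability $\gamma/n$, an *anchor step* on $i\in A$ with probability $\lambda w_i$, or a *base step* on $i$ with probability $(1-\gamma-\lambda w(A))q_i$.
> 2. If the current epoch $E$ now has $N(E)\ge l^{3/4}$, end it. In that case, replace $q$ by the Euclidean projection of $q+l^{-7/8}F(E)$ onto the simplex. Also remove from $A$ every $i$ with $Q(W)-F_i(W)\ge2h$, where $W$ is the elapsed part of the current window.
> 3. If an epoch has just ended and $N(W)\ge l/m$, end the window and call it *complete*. Call $i$ *satisfied* in $W$ if $Q(W)-M_i(W)\ge h$. Halve $w_i$ for every satisfied $i$, renormalize $w$, and make all channels alive again.

**Theorem 2:** There are absolute constants $c_0,C_0>0$ with the following property. Let $2\le k<n$ and $l\ge n^{C_0}$. Against any oblivious jammer, with probability at least $1-1/l$, Algorithm 2 satisfies
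$$D_t<\Big(2-\frac{c_0}{\log_2(2n/k)}\Big)l$$
at every time $t$ with $|H_t|<l$.

The proof is in Section V-B. It gives $c_0=10^{-9}$, so the theorem identifies the order of the saving and is not a practical tuning.

## V. PERFORMANCE ANALYSIS

### A. Lower Bounds on the Overhead

The main construction hides the best set behind a random string of $d$ bits and reveals one bit per pass over the codeword. Each placement of a packet is a guess of the next several bits. A wrong guess is usually exposed after only a few bits, and the packet can then be used again. In this way the placements are hard to predict, although each pass spends only one bit.

**Lemma 3:** Let $d\ge1$, $k2^d\le n$ and $L\ge1$. There is a random oblivious table of $d+1$ passes over $L$ packets with these properties.

1. The $e$-th timeslot of each pass carries no packet other than $e$.
2. Some set of $k$ channels carries all $L$ packets.
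3. Every receiver hears at most $\big(\frac12+\frac8{d+7}\big)L$ distinct packets in expectation, even if it is shown all of $x_t$ after timeslot $t$.

For $d=1$, the expectation is at most $3L/4$, and at most one channel carries a packet in each timeslot.

*Proof:* Use the channels $\{1,\dots,k\}\times\{0,1\}^d$. Draw $z\in\{0,1\}^d$ uniformly and let $S=\{1,\dots,k\}\times\{z\}$.

For $j=0,\dots,d$, put $r_j=d+7-j$. Let $b_j=2^{\beta_j}$ be the largest power of two not exceeding $r_j/4$. Then
$$r_j/8<b_j\le r_j/4,\qquad j+\beta_j\le d,\qquad b_d=1.$$

A *cell* of pass $j$ is a pair $(g,y)$, where $g\in\{1,\dots,k\}$ and $y$ is a string of length $j+\beta_j$ that extends $z_1\cdots z_j$. It consists of the channels $(g,y')$ such that $y'$ extends $y$. Pass $j$ has $kb_j$ disjoint cells.

Two strings are *consistent* if one is a prefix of the other. A packet is *free* in pass $j$ if none of the strings of its earlier cells is consistent with $z_1\cdots z_j$. In its timeslot, a free packet is placed on all channels of a uniformly random cell. All other entries of the table are $\bot$.

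A placement *succeeds* if its string is a prefix of $z$. The packet is then carried by $S$ and is never placed again. A packet with no earlier success is free in pass $d$, where its placement succeeds. This proves properties 1 and 2.

Fix a packet. Let $\mathcal E_j$ be the event that it is free in pass $j$ and has not been heard before. Condition on $z_1,\dots,z_j$, on the history before its timeslot, and on the receiver's choice in that timeslot. On $\mathcal E_j$, the packet is heard with some probability $p_j\le1/b_j$, because $k$ channels meet at most $k$ cells.

The bits after $z_j$ have not yet influenced the table. So, whichever cell is drawn, the placement succeeds with conditional probability $1/b_j$. If $\pi$ is the probability that the packet is ever heard, then
$$\pi=\sum_j\mathbb E[\mathbf 1_{\mathcal E_j}p_j],\qquad1-\pi=\sum_j\mathbb E\Big[\mathbf 1_{\mathcal E_j}\frac{1-p_j}{b_j}\Big].\tag{5}$$
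Let $f_j$ be the probability that the packet is free in pass $j$. Subtracting the two identities and using $p_j\le1/b_j$ gives
$$2\pi-1\le\sum_jf_j/b_j^2.\tag{6}$$

Let $u_j$ be the probability of no success before pass $j$. Then $u_0=1$, $u_{d+1}=0$ and $u_j-u_{j+1}=f_j/b_j$.

We claim that $f_j\ge u_j/2$. This is clear for $j=0$. For $j\ge1$, let $y$ be the packet's latest string after pass $j-1$. It is consistent with $z_1\cdots z_{j-1}$, and all earlier strings are inconsistent with that prefix. If there has been no success, then $|y|\ge j$. The packet is free in pass $j$ exactly when $|y|\ge j$ and $y_j\ne z_j$. Since $z_j$ is independent of $y$, we get $f_j=\frac12\Pr[|y|\ge j]\ge u_j/2$.

It follows that $u_{j+1}\le u_j(1-2/r_j)$, and by induction
$$u_j\le\frac{r_j(r_j-1)}{r_0(r_0-1)}.$$
Summation by parts in (6) now yields
$$2\pi-1\le8\sum_{j=0}^d\frac{u_j-u_{j+1}}{r_j}=\frac8{r_0}+8\sum_{j=1}^d\frac{u_j}{r_j(r_j+1)}\le\frac8{r_0}+\frac{8d}{r_0(r_0-1)}\le\frac{16}{d+7}.$$
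This proves property 3.

For $d=1$, every cell is a single channel and $b_0=2$. The term $j=0$ of the second sum in (5) gives $1-\pi\ge1/4$. ∎

**Theorem 4:** For all $1\le k<n$,
$$\sigma_{\rm ob}(n,k)\ge2-\frac{32}{\log_2(2n/k)}.$$
If $n\ge2k$, then also $\sigma_{\rm ob}(n,k)\ge4/3$. Both bounds hold even if the receiver is shown all channels after every timeslot.

*Proof:* Suppose that, for every $L$, some oblivious table has static optimum $L$ and lets each receiver hear at most $\rho L$ packets in expectation. Take $L=\lceil\sigma l\rceil$. By Markov's inequality, the receiver decodes with probability at most $\rho\sigma+o(1)$. Hence
$$\sigma_{\rm ob}\ge1/\rho.\tag{7}$$
The first bound is trivial if $n<2k$. Otherwise apply Lemma 3 with $d=\lfloor\log_2(n/k)\rfloor$. Then $1/\rho\ge2-32/(d+7)$ and $d+7\ge\log_2(2n/k)$. The second bound follows from the case $d=1$. ∎

**Discussion.** The table of Lemma 3 needs no replay. The sender cycles through a codeword of $L$ packets on $k2^d$ fixed channels, and the jammer blocks the unwanted entries. Lowering $d$ by one, when $d\ge2$, ensures that at most $n/2$ channels are ever jammed.

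The best set in this table carries the whole codeword. Suppose one wants the receiver to decode whenever some static set has carried the whole codeword. For $2\le k<n$, oblivious jammers and $l\to\infty$, Theorem 2 and Lemma 3 show that the best code rate is $\frac12+\Theta(1/\log(2n/k))$.

**Theorem 5:** For all $1\le k<n$, we have $\sigma_{\rm ad}(n,k)=2-k/n$. For a single antenna,
$$2-\frac2{n+1}\le\sigma_{\rm ob}(n,1)\le2-\frac1n.$$

*Proof:* Both upper bounds follow from Theorem 1.

For the adaptive lower bound, fix $\epsilon\in(0,1)$. Send $L=\lfloor(1-\epsilon)ln/k\rfloor$ distinct packets, one per timeslot, each on an independent uniformly random channel. Extend each $I_t$ to exactly $k$ channels by a fixed rule, and let $Y$ be the set of packets that fell in the extended sets. Then $|Y|$ is binomial with parameters $L$ and $k/n$.

By averaging, some set $S$ of $k$ channels carried at least $(k/n)(L-|Y|)$ packets outside $Y$. The jammer now replays $Y$ on one channel of $S$. The receiver holds only packets of $Y$. With probability tending to one, $|Y|=(1-\epsilon+o(1))l<l$, while
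$$D_t\ge|Y|+\frac kn(L-|Y|)=(1-\epsilon+o(1))\Big(2-\frac kn\Big)l.$$
Let $\epsilon\to0$.

For $k=1$, choose a uniformly random channel $i^*$ and make two passes over $L$ packets. In the first pass, a fair coin places each packet either on $i^*$ alone or on all the other channels. In the second pass, the packets of the latter kind are placed on $i^*$. Channel $i^*$ thus carries all $L$ packets.

In the first pass, the receiver's hits and misses are independent fair bits, whatever $i^*$ is. Its choices in that pass are therefore independent of $i^*$. In expectation it hears at most $L/(2n)$ packets of the first kind, and at most $L/2$ of the second kind over both passes. Apply (7) with $\rho=(n+1)/(2n)$. ∎

### B. Analysis of Algorithm 2

Define $\sigma$ by $\sigma l=2l-hm/50$. Then $2-\sigma=1/(4\cdot10^6m)\ge10^{-9}/\log_2(2n/k)$.

Since the jammer is oblivious, we may fix the table. Let $T$ be the first timeslot with $D_T\ge\sigma l$; if there is none, there is nothing to prove. Let $S$ attain $D_T$ and put $U=U_T(S)$. As $D_t$ grows by at most $k$ per timeslot, $\sigma l\le|U|\le3l$. We must show that $\Pr[|H_T|<l]\le1/l$.

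For the analysis, cut the last epoch and the last window at $T$. Let $X(J)$ be the number of packets outside $U$ that are first heard in $J$. On the event $|H_T|<l$:

- there are at most $2l^{1/4}$ epochs, each with at most $2l^{3/4}$ new packets;
- there are at most $m$ windows, each with at most $l/m+2l^{3/4}$ new packets.

We write $a\lesssim b$ if $a\le b+n^Cl^{7/8}\ln l$ for an absolute constant $C$, and $a\approx b$ if this holds in both directions. Note that $n\ge3$, and that $m$ and $1/\gamma$ are at most $n^{O(1)}$. By taking $C_0$ large, we make each of the finitely many error terms below smaller than any prescribed absolute constant times $l/m^2$.

Each step uses an independent random seed. Its type and channel are a fixed function of the seed and the state. We choose this function so that the probes depend on the seed alone.

**Reduction to a short table.** At most $3nl$ (packet, channel) pairs occur up to time $T$. Replace by $\bot$ every occurrence of a pair after its first $K=\lceil(n/\gamma)\ln(12nl^2)\rceil$ occurrences. This does not change $U$.

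Consider a pair that occurs more than $K$ times. Except with probability $2(1-\gamma/n)^K$, antennas 1 and 2 each probe it during its first $K$ occurrences. This holds for all such pairs except with probability $1/(2l)$. Every deleted entry then concerns a packet that has already been heard twice, so it affects no statistic. With the same seeds, the two tables give the same states and the same sets $H_t$.

Timeslots in which no channel carries a packet can be dropped. It therefore suffices to prove a failure bound of $1/(2l)$ for tables with $T\le3nlK$.

A *schedule* assigns a state to every timeslot. In the *frozen run* of a schedule, the receiver uses these states regardless of what it hears, so the steps are independent. A bar denotes expectation in the frozen run of the schedule that the algorithm actually produced.

**Lemma 6:** With probability at least $1-1/(2l)$, the following holds. If $|H_T|<l$, then for every interval $J$ and channel $i$, each of $N(J),X(J),F_i(J),M_i(J)$ differs from its barred version by at most $n^{O(1)}l^{5/8}\ln l$.

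*Proof:* A schedule produced on the event $|H_T|<l$ is determined by listing, for each epoch, its last timeslot and the at most $2n+1$ counts used in its update. Each count is an integer at most $l$. These schedules therefore belong to a fixed family of size at most $\exp(n^{O(1)}l^{1/4}\ln l)$.

For a fixed schedule, the count underlying each statistic is a function of $kT\le n^{O(1)}l\ln l$ independent seeds. Changing one seed affects at most two packets, so it changes the count by at most 2. By McDiarmid's inequality [18], the count deviates from its mean by at least $\Delta$ with probability at most $2e^{-\Delta^2/(2kT)}$.

A union bound over the family, the at most $T^2$ intervals and the $2n+2$ statistics allows $\Delta=n^{O(1)}l^{5/8}\ln l$. The factor $n/\gamma$ is absorbed in $n^{O(1)}$. Finally, the actual run coincides with the frozen run of its own schedule under the same seeds. ∎

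From now on, assume that the conclusion of Lemma 6 holds and that $|H_T|<l$. We derive a contradiction. The errors of Lemma 6 can be summed over all epochs and still be absorbed in $\approx$.

The next lemma shows that anchor steps cost little.

**Lemma 7:** For every window $W$ and channel $i$,
$$M_i(W)\le F_i(W)\lesssim Q(W),\tag{8}$$
$$(1-\gamma)Q(W)-2\lambda h\lesssim N(W)\lesssim Q(W).\tag{9}$$
If $W$ is complete and $i$ is not satisfied in $W$, then $i$ is alive in every epoch of $W$.

*Proof:* Every epoch has $\|F(E)\|_2\le\|F(E)\|_1\le2nl^{3/4}/\gamma$. For projected gradient ascent on the simplex with step size $\eta=l^{-7/8}$, the bound of [14] gives, on every interval $J$ of epochs,
$$F_i(J)-Q(J)\le\frac1\eta+\frac\eta2\sum_{E\subseteq J}\|F(E)\|_2^2\lesssim0.\tag{10}$$
This proves (8).

Let $W_i$ be the initial part of $W$ in which $i$ is alive. Before the last epoch of $W_i$, the difference $Q-F_i$ was below $2h$. One epoch increases it by at most $2nl^{3/4}/\gamma$. Together with (10), this gives
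$$0\lesssim Q(W_i)-F_i(W_i)\lesssim2h.\tag{11}$$

If $W_i\ne W$, then $Q(W_i)-F_i(W_i)\ge2h$. Applying (10) to $W\setminus W_i$ gives $Q(W)-M_i(W)\gtrsim2h$. So $i$ is satisfied if $W$ is complete.

In the frozen run,
$$\bar F_i(J)=\sum_s\Pr[x_s(i)\text{ is not heard before step }s],\tag{12}$$
where $s$ ranges over the steps of $J$ with $x_s(i)\ne\bot$. Hence $\bar N(E)=\sum_ip_i\bar F_i(E)$, where $p_i$ is the probability that a step of epoch $E$ listens to $i$. Substituting the value of $p_i$, summing over epochs and using Lemma 6 gives
$$N(W)\approx(1-\gamma)Q(W)+\frac\gamma n\sum_iF_i(W)-\lambda\sum_iw_i\big(Q(W_i)-F_i(W_i)\big).$$
Now (9) follows from (8), (11) and $F_i\ge0$. ∎

The following birthday argument is where the second antenna is essential.

**Lemma 8:** Let $W$ be a complete window with $X(W)\le\lambda l/(8m)$. Under the distribution $w$ used in $W$, the channels satisfied in $W$ have total weight more than $1/2$.

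*Proof:* Let $B$ be the set of unsatisfied channels, and suppose that $w(B)\ge1/2$. By Lemma 7, the channels of $B$ are alive throughout $W$. Each $i\in B$ has $M_i(W)>Q(W)-h$. With (8), (9) and $N(W)\ge l/m$, this gives
$$\bar F_i(W)\gtrsim l/m-h,\qquad\bar F_i(W)-\bar M_i(W)\lesssim h.\tag{13}$$

Now work in the frozen run. With $s$ ranging as in (12),
$$\bar M_i(W)=\sum_s\Pr[x_s(i)\text{ is heard in no step other than }s\text{ up to the end of }W].\tag{14}$$
For a packet $e$ and a step $s$ of $W$, define
$$b_{e,s}=\lambda\,w(\{i\in B:x_s(i)=e\}),$$
$$a_{e,s}=b_{e,s}\Pr[e\text{ is not heard before }s],$$
$$\rho_{e,s}=\Pr[e\text{ is heard in }W\text{ after }s].$$
Thus $a_{e,s}$ is the probability that $e$ is first heard at step $s$, by an anchor step on $B$. Put $Y_e=\sum_sa_{e,s}$. By (12), (14) and the independence of the steps,
$$\sum_eY_e=\lambda\sum_{i\in B}w_i\bar F_i(W),\qquad\sum_{e,s}a_{e,s}\rho_{e,s}=\lambda\sum_{i\in B}w_i\big(\bar F_i(W)-\bar M_i(W)\big).\tag{15}$$

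We bound $\rho_{e,s}$ from below in two ways. First hearings at different steps are disjoint events, so $\rho_{e,s}\ge\sum_{s'>s}a_{e,s'}$. If $s$ is not the last step of its timeslot, the next step has the same row and state, so $\rho_{e,s}\ge b_{e,s}\ge a_{e,s}$.

Within a timeslot, $a_{e,s}$ is nonincreasing in $s$. Since $k\ge2$, the steps that are not last account for at least half of $\sum_sa_{e,s}^2$. Therefore
$$Y_e^2=2\sum_{s<s'}a_{e,s}a_{e,s'}+\sum_sa_{e,s}^2\le4\sum_sa_{e,s}\rho_{e,s}.$$
By (13) and (15),
$$\sum_eY_e^2\lesssim4\lambda h=\frac{\lambda^2l}{50m^2}.\tag{16}$$

On the other hand, $\sum_{e\notin U}Y_e\le\bar X(W)$ and $h\le l/(8m)$. So (13) and (15) also give
$$\sum_{e\in U}Y_e\gtrsim\frac\lambda2\Big(\frac lm-h\Big)-\frac{\lambda l}{8m}\ge\frac{5\lambda l}{16m}.$$
In particular, this sum is at least $\lambda l/(4m)$. Since $|U|\le3l$, the Cauchy–Schwarz inequality gives $\sum_eY_e^2\ge\lambda^2l/(48m^2)$. This contradicts (16). ∎

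*Proof of Theorem 2:* Write $H=H_T$, and write $Q$ and $X$ for the totals over $[1,T]$. Let $\nu_i$ be the number of complete windows in which $i$ is satisfied, and put $\nu=\frac1k\sum_{i\in S}\nu_i$.

Each packet of $U$ appears on some channel of $S$ in all $k$ steps of some timeslot. Each term of (14) is at least the probability that its packet is never heard. Also $|U\setminus H|=|U|-|H|+X$, so Lemma 6 applies to this quantity. These facts, together with (8), give
$$|U\setminus H|\lesssim\frac1k\sum_{i\in S}\sum_WM_i(W)\lesssim Q-h\nu.$$
Summing (9) over the at most $m$ windows gives
$$Q\lesssim|H|+2\gamma l+4\lambda hm=|H|+hm/50.$$
By (1),
$$|U|\lesssim(2|H|-X-h\nu)+hm/50.\tag{17}$$

At least one of three cases occurs.

1. There are fewer than $m/2$ complete windows. Then there are at most $m/2$ windows in all, so $2|H|\lesssim l$.
2. At least $m/4$ complete windows have $X(W)>\lambda l/(8m)$. Then $X\ge\lambda l/32$.
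3. At least $m/4$ complete windows have $X(W)\le\lambda l/(8m)$. By Lemma 8, each of them multiplies the total unnormalized weight by at most $3/4$. By convexity,
$$k2^{-\nu}\le\sum_{i\in S}2^{-\nu_i}\le n(3/4)^{m/4}.$$
Hence $\nu\ge m/10-\log_2(n/k)\ge m/20$.

Since $hm/20\le\lambda l/32$ and $|H|<l$, each case gives $2|H|-X-h\nu\lesssim2l-hm/20$. By (17), $|U|\lesssim2l-3hm/100$. This contradicts $|U|\ge2l-hm/50$.

So $|H_T|<l$ is possible only on the exceptional events of the reduction and of Lemma 6. Their total probability is at most $1/l$. ∎

### C. Message Delivery Time

In the terminology of [1], a receiver is an *$\alpha$-static approximation* if it decodes with high probability by time $\alpha T$ whenever the static optimum does so by time $T$. For an erasure code with $cl$ packets, Theorem 8 of [1] gives long messages a ratio that does not grow with $n$. We show that it cannot be extended to either of the following settings.

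- **Replay.** In each timeslot the sender transmits one uniformly random packet on one uniformly random channel. The jammer overhears all channels, transmits on at most one, and only replays. A collision destroys both packets.
- **Cyclic sender.** The sender cycles through the $cl$ packets, transmitting each on all channels. The jammer blocks $n-1$ channels per timeslot and never replays.

**Theorem 9:** For every $c>1$ there is $\kappa>0$ such that the following holds in both settings, for $n\ge k/\kappa$ and all sufficiently large $l$. For every receiver there are an oblivious jammer, a fixed set $S$ of $k$ channels and a time $T$ such that:

1. $S$ delivers the message by time $T$ with probability $1-e^{-\Omega(l)}$;
2. with probability at least $1/10$, the receiver has not decoded by time $\kappa(n/k)T$.

*Proof:* In the replay setting, let $\epsilon=\min\{c-1,1\}/10$ and $L=\lceil(1+\epsilon)l\rceil$. Take $\kappa\le\epsilon/3$.

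While the jammer knows fewer than $L$ packets, each timeslot gives it a new one with probability bounded below in terms of $c$. It therefore knows $L$ packets after a fixed number $O_c(l)$ of timeslots, except with probability $e^{-\Omega(l)}$. In the exceptional case it stays silent. Otherwise it replays these packets according to Lemma 3 with $d=1$, finishing at a fixed time $T=O_c(l)$.

Each of the $L$ packets is replayed once on $S$. These replays collide with the sender independently, each with probability $1/n\le\epsilon/3$. Since $(1+\epsilon)(1-\epsilon/3)>1$, a Chernoff bound proves the first claim.

Conditioning on the sender's choices, Lemma 3 shows that the receiver obtains at most $3L/4$ packets from replays in expectation. It meets the sender with probability at most $k/n$ per timeslot. At time $t=\lfloor nl/(20k)\rfloor$,
$$\mathbb E|H_t|\le3L/4+l/20\le0.9\,l.$$

For the cyclic sender, apply Lemma 3 with $d=1$ to the first $l$ packets during the first two passes. In every timeslot where this places no packet, including all later timeslots, leave one uniformly random channel open. Then $S$ delivers by time $T=2cl$. For the same $t$, we have $\mathbb E|H_t|\le3l/4+l/20$.

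In either setting, fix the hidden bit $z$ so that the bound on $\mathbb E|H_t|$ still holds. This also fixes $S$. Choose $\kappa$ small enough that $\kappa T\le l/20$. Markov's inequality then gives the second claim. ∎

**Discussion.** The order $n/k$ is attained without any learning. In the replay setting, uniform hopping obtains a new packet with probability at least $(k/2n)(1-1/c)$ per timeslot until it decodes. No strategy can decode before timeslot $l$, so uniform hopping is an $O_c(n/k)$-static approximation.

Theorem 9 concerns the comparison with the static optimum. The replays make a static set fast in a way that no online receiver can follow. They do not substantially slow down uniform hopping.

## VI. CONCLUSION

We studied adaptive UFH when packets may be repeated arbitrarily and only distinct packets count. For long messages and $2\le k<n$, the optimal overhead against oblivious jammers is $2-\Theta(1/\log(2n/k))$. With one antenna it is $2-\Theta(1/n)$, and against adaptive jammers it is exactly $2-k/n$. In the replay and cyclic settings of Section V-C, the delivery time can exceed the static optimum by a factor of order $n/k$. The assumption of independent uniform packets is therefore essential to the delay guarantees of [1]. The leading constants of the two oblivious bounds remain open.
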